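# Private Counting of k-Triangles via a Root of the Local Sensitivity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of Karwa, Raskhodnikova, Smith and Yaroslavtsev (VLDB 2011). The theorem says that the number of $k$-triangles in a graph can be released efficiently, under edge differential privacy, with Laplace noise that tracks the local sensitivity.

The original proof estimates a second-order sensitivity in order to estimate the first-order one. We show that this layer is unnecessary, because *the $k$-th root of the local sensitivity has constant global sensitivity*. This follows from one greedy count. The resulting algorithm draws two noise variables instead of three and is private for every $\epsilon>0$. The leading constant in its noise is 2 rather than 3.

For completeness, we also derive the guarantees of the original algorithm, and of its companion for $k$-stars.

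## 1. INTRODUCTION

Statistics of a social network can betray the relationships recorded in it. Differential privacy [3] prevents this by requiring that no single edge noticeably affect the distribution of what is published. For a subgraph count $f$, the natural amount of noise is governed by the *local sensitivity* $LS(G)$, the largest change in $f(G)$ caused by inserting or deleting one edge. However, $LS(G)$ depends on the data, so using it directly can leak information [9].

We consider the number of *$k$-triangles*, for $k\ge2$. A $k$-triangle has two adjacent *base* vertices and $k$ *apexes*, each joined to both base vertices. Let $a(G)$ be the largest number of common neighbors of two vertices of $G$. Karwa *et al.* [7] ("KRSY") obtained the following result.

**Main Theorem** ([7, Theorems 4.3 and 4.5]). *For $0<\epsilon\le\frac32\ln\frac32$ and $\delta\in(0,1)$, there is an $(\epsilon,\delta)$-differentially private algorithm that releases the number of $k$-triangles plus Laplace noise, together with the scale of that noise. If $\ln(1/\delta)/\epsilon=o(a(G))$, then with probability at least $1-\delta/3$ the scale is at most $(3+o(1))LS(G)/\epsilon$. The running time is $O(md)$ for graphs with $m$ edges and maximum degree $d$.*

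**Previous Work.** KRSY begin with a closed formula for $LS$. They take differences of its binomial terms, treating the possible positions of the modified edge separately, to bound the local sensitivity of $LS$. Their algorithm then estimates $a$, $LS$ and $f$ in turn. Privacy follows from two nested applications of a hybrid argument, inspired by Dwork and Lei [2].

Zhang *et al.* [12] achieve $\delta=0$ with a different noise distribution, defined by a *ladder function*. For $k$-triangles, they build the ladder by summing the second-order bound of KRSY. Nguyen *et al.* [8] handle arbitrary subgraphs by privately estimating a whole sequence of higher-order sensitivities, a method also used in recent work of Chen *et al.* [1]. As in [8], we view a higher-order difference as the number of copies that contain prescribed edges.

### 1.1 Our Contributions

**A Simpler Proof.** We prove the Main Theorem from one fact: $r(G)=(k!\,LS(G))^{1/k}$ changes by $O(k^2)$ when an edge is modified. We are not aware of an earlier statement of this fact. It simplifies each part of the analysis.

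▷ *Counting.* The original argument builds its second-order bound into the algorithm. We need only a crude count of the $k$-triangles through three given vertices. It uses no formula for $LS$, no binomial differences, and no cases for the positions of edges.

▷ *Privacy.* One step of the ordinary Laplace mechanism, applied to $r$, gives a private upper bound on $LS$. Neither $a$ nor any higher-order sensitivity is estimated.

▷ *Accuracy.* The event that yields privacy also yields the error bound, since a small additive error in $r$ is a small relative error in $LS$.

**The Original Algorithms.** KRSY state their theorems for a specific three-step algorithm. We prove those statements too, for a larger range of $\epsilon$, and repair a corner case of their second-order bound. We also include a brief proof of their other algorithmic result, on $k$-stars. Our proof of the Main Theorem depends on neither.

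### 1.2 Discussion

The improvement from 3 to 2 concerns the leading term. We have not optimized the lower-order term, and on small inputs the KRSY algorithm may add less noise than ours. We do not revisit the hardness results or the average-case analysis of [7].

**Other Related Work.** Scaling noise to a private upper bound on $LS$ is the strategy of KRSY, and we keep it; see [10, 11] for later treatments. The density comparison in Lemma 3.3 is the standard privacy-loss argument [4]. Adding noise after a concave transformation also has precedents. Ghazi *et al.* [6] perturb the logarithm of a smooth upper bound on the local sensitivity of a join. Finley *et al.* [5] perturb roots of query answers, under a per-record notion of privacy.

### 1.3 Organization of This Paper

Section 2 fixes notation. Section 3 presents our algorithm and its guarantees, which are proved in Appendix A. These three parts form the complete proof of the Main Theorem. Section 4 and Appendix B treat the original algorithms.

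## 2. PRELIMINARIES

All graphs have vertex set $[n]$. Two graphs are *neighbors* if they differ in exactly one edge.

**Definition 2.1** (see [3, 4]). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(G)\in S]\le e^\epsilon\Pr[\mathcal A(G')\in S]+\delta$ for all neighbors $G,G'$ and all measurable sets $S$.*

### 2.1 Laplace Noise

Throughout, $Z_1,Z_2,\dots$ are independent with density $\frac12e^{-|z|}$, so $sZ_i$ is Laplace noise of scale $|s|$. We have $\Pr[|Z_i|>t]=e^{-t}$ for $t\ge0$, and $\Pr[Z_i<t]\le e^t/2$ for all real $t$. We write $\tau=\ln(3/\delta)$.

### 2.2 Graph Statistics

Let $f(G)$ be the number of $k$-triangles in $G$, not necessarily induced. For a pair of vertices $e$, put
$$LS_e(G)=f(G+e)-f(G-e),\qquad LS(G)=\max_e LS_e(G).$$
Thus $LS_e(G)$ counts the $k$-triangles of $G+e$ that use the edge $e$.

Let $x_{ij}\in\{0,1\}$ indicate whether $ij$ is an edge, let $a_{ij}$ be the number of common neighbors of $i$ and $j$, and let $a(G)=\max_{i\ne j}a_{ij}$. Inserting an edge decreases none of these quantities, and increases $a(G)$ by at most 1.

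### 2.3 Asymptotics

Limits are taken as $n\to\infty$, and $G,\epsilon,\delta$ may depend on $n$. In asymptotic error bounds only, $k$ is fixed, $\epsilon=O(1)$, and $\delta$ is bounded away from 1. The proof in [7] uses the same conventions, the last one implicitly when it replaces $\ln(1/\delta)$ by $\ln(3/\delta)$. Under them, the hypothesis $\ln(1/\delta)/\epsilon=o(a(G))$ gives $\tau/\epsilon=o(a(G))$ and $a(G)\to\infty$.

Running times assume adjacency lists and unit-cost arithmetic and sampling.

## 3. TAKING A ROOT OF THE LOCAL SENSITIVITY: k-TRIANGLES

The idea is to compare two counts. A well-chosen pair of vertices is the base of order $a^k$ potential $k$-triangles, whereas any three vertices lie in only $O(a^{k-1})$ of them. Hence one edge changes $LS$ by $O(LS^{1-1/k}+1)$, and so changes $LS^{1/k}$ by a constant. Proofs for this section appear in Appendix A.

**Sensitivity of the Root.** Define
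$$r(G)=\big(k!\,LS(G)\big)^{1/k},\qquad c=k+1+\binom{k+2}{2}.$$

**Lemma 3.1.** *(a) Every graph satisfies $r(G)\ge a(G)-k+1$. (b) All neighbors $G,G'$ satisfy $|r(G)-r(G')|\le c$.*

**Our Algorithm and Privacy Analysis.** We perturb $r$, shift it upward, and undo the root.

> **Algorithm 1** Releasing $f(G)$ with two noise variables
>
> Input: graph $G$, parameters $\epsilon,\delta,k$.
>
> 1. $\tilde r=r(G)+\frac{2c}{\epsilon}(\tau+Z_1)$.
> 2. $\tilde L=|\tilde r|^k/k!$.
> 3. Return $\big(f(G)+\frac{2\tilde L}{\epsilon}Z_2,\ \tilde L\big)$.

**Theorem 3.2.** *Algorithm 1 is $(\epsilon,\delta/3)$-differentially private for all $\epsilon>0$ and $\delta\in(0,1)$.*

The proof compares the joint densities of the noisy values, in the following form.

**Lemma 3.3.** *On input $G$, generate $y=(y_1,\dots,y_t)$ by $y_i=g_i(G)+b_i+s_iZ_i$. Here $b_i$ and $s_i$ are measurable functions of $y_1,\dots,y_{i-1}$ alone, and $s_i\neq0$ almost everywhere. Suppose that for all neighbors $G,G'$, the run on $G$ satisfies*
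$$|g_i(G)-g_i(G')|\le \frac{\epsilon}{t}\,|s_i|\quad\text{for all } i \tag{1}$$
*with probability at least $1-\gamma$. Then releasing $y$, or any function of it, is $(\epsilon,\gamma)$-differentially private.*

**Error/Time Analysis.** The noise added to $f(G)$ has scale $2\tilde L/\epsilon$.

**Theorem 3.4.** *If $a(G)\ge k$, then with probability at least $1-\delta/3$,*
$$\tilde L\le LS(G)\left(1+\frac{4c\tau}{\epsilon\,(a(G)-k+1)}\right)^{k}.$$
*When $\ln(1/\delta)/\epsilon=o(a(G))$, this bounds the noise scale by $(2+o(1))LS(G)/\epsilon$. On every input, Algorithm 1 runs in time $O(md)$.*

Theorems 3.2 and 3.4 imply the Main Theorem.

## 4. REVISITING THE ORIGINAL ALGORITHMS

Proofs for this section appear in Appendix B.

### 4.1 k-Triangles

Let $B(x)=3\binom{x}{k-1}+x\binom{x}{k-2}$, read as a polynomial in the real variable $x$. The KRSY algorithm is as follows. Writing the noise as $sZ_i$ makes it well defined even when an estimated scale is negative.

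> **Algorithm 2** The three-step algorithm of [7]
>
> Input: graph $G$, parameters $\epsilon,\delta,k$. Let $\eta=\epsilon/3$.
>
> 1. $\tilde a=a(G)+(\tau+Z_1)/\eta$.
> 2. $\tilde L=LS(G)+B(\tilde a)(\tau+Z_2)/\eta$.
> 3. Return $\big(f(G)+\tilde LZ_3/\eta,\ \tilde L\big)$.

Because this algorithm fixes the coefficients of $B$, it requires a sharper count than ours does.

**Lemma 4.1.** *For all neighbors $G,G'$ and all real $x\ge a(G)+1$,*
$$|LS(G)-LS(G')|\le(k+2)\binom{a(G)+1}{k-1}\le|B(x)|.$$

The bound $B(a(G))$ stated in [7, Lemma 4.2] fails in a corner case. Take $k=4$, and let $G$ be a 4-cycle with two new apexes attached to each of its edges. Then $a(G)=2$, $LS(G)=0$ and $B(2)=2$. Once one diagonal of the cycle is inserted, the other diagonal completes four 4-triangles, so $LS$ has risen to at least 4. The theorems of [7] about Algorithm 2 nevertheless hold.

**Theorem 4.2.** *For $0<\epsilon\le3\ln5$ and $\delta\in(0,1)$, Algorithm 2 is $(\epsilon,\delta)$-differentially private and runs in time $O(md)$. If $\ln(1/\delta)/\epsilon=o(a(G))$, its noise scale is $(3+o(1))LS(G)/\epsilon$ with probability at least $1-\delta/3$.*

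### 4.2 k-Stars

A graph with degrees $d_1,\dots,d_n$ contains $\sum_i\binom{d_i}{k}$ $k$-stars. Let $LS_\star$ be the local sensitivity of this count. For $\beta>0$, its *smooth sensitivity* [9] is
$$S^*(G)=\max_{G'}e^{-\beta\,\mathrm{dist}(G,G')}LS_\star(G'),$$
where $\mathrm{dist}$ counts the edges on which two graphs differ. KRSY compute $S^*$ in time $O(n\log n+m)$ [7, Theorem 3.5]. We keep their reduction to three vertex pairs, and replace their formula for the sensitivity at distance $t$ by a convexity observation.

**Theorem 4.3.** *$S^*(G)$ is computable in time $O(n+m)$.*

# APPENDIX

## A. MISSING PROOFS FROM SECTION 3

**Proof of Lemma 3.1.** Write $a=a(G)$.

(a) The claim is trivial if $a<k$. Otherwise, using a pair with $a$ common neighbors as the base gives $k!\,LS(G)\ge k!\binom ak\ge(a-k+1)^k$.

(b) By symmetry, let $G'=G+e'$, so that $r(G')\ge r(G)$. Put $R=r(G)+k+1$. Fix a pair $e\ne e'$, and fix three distinct vertices of $e\cup e'$. The difference $LS_e(G')-LS_e(G)$ counts the $k$-triangles of $H=G+e+e'$ that use both $e$ and $e'$. All of them contain the three fixed vertices. By (a), $a(H)\le a+2\le R$.

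Write a $k$-triangle as a list of its $k+2$ vertices, base first. Each $k$-triangle has $2\cdot k!$ such lists. To build a list containing the three fixed vertices, choose their positions in $(k+2)(k+1)k$ ways, and fill the other $k-1$ positions from left to right.

Each new entry is a common neighbor of two vertices already placed, since a base vertex is adjacent to all the other vertices and an apex is adjacent to both base vertices. So each new entry has at most $R$ choices, and
$$k!\,\big(LS_e(G')-LS_e(G)\big)\le k\binom{k+2}{2}R^{k-1}.$$
This also holds for $e=e'$, where the left side is 0. Maximizing over $e$ and using $r(G)\le R$, we get
$$r(G')^k\le R^k+k\binom{k+2}{2}R^{k-1}\le\left(R+\binom{k+2}{2}\right)^{k}=(r(G)+c)^k.\qquad∎$$

**Proof of Lemma 3.3.** On input $G$, the vector $y$ has density
$$p_G(y)=\prod_{i=1}^t\frac1{2|s_i|}\exp\left(-\frac{|y_i-g_i(G)-b_i|}{|s_i|}\right).$$
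At a fixed point $y$, the numbers $b_i,s_i$ are the same for $G$ and $G'$. By the triangle inequality, $p_G(y)\le e^\epsilon p_{G'}(y)$ wherever (1) holds. The remaining points have $p_G$-mass at most $\gamma$. Integrating over any event proves the lemma. ∎

**Proof of Theorems 3.2 and 3.4.** With probability $1-\delta/3$ we have $|Z_1|\le\tau$, that is,
$$r(G)\le\tilde r\le r(G)+4c\tau/\epsilon. \tag{2}$$

For privacy, apply Lemma 3.3 with $(g_1,g_2)=(r,f)$ and $(s_1,s_2)=(2c/\epsilon,\,2\tilde L/\epsilon)$. Condition (1) holds for $i=1$ by Lemma 3.1(b). It holds for $i=2$ under (2), because then $\tilde L\ge LS(G)$.

For accuracy, $\tilde L/LS(G)=(\tilde r/r(G))^k$ under (2). The stated bound follows from the upper bound in (2) and Lemma 3.1(a). The running time is verified next. ∎

**Runtime Analysis.** We compute $f$ and $LS$ from the same expressions as [7]. Sorting $k$-triangles by their base gives $f(G)=\sum_{ij\in E(G)}\binom{a_{ij}}k$. A $k$-triangle that uses $ij$ has base $ij$, or has base $iw$ or $jw$ for a common neighbor $w$ of $i$ and $j$. In the latter case the other endpoint of $ij$ is an apex, and $k-1$ apexes remain to be chosen. Hence
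$$LS_{ij}(G)=\binom{a_{ij}}k+\sum_{w:\,x_{iw}=x_{jw}=1}\left[\binom{a_{iw}-x_{ij}}{k-1}+\binom{a_{jw}-x_{ij}}{k-1}\right],$$
which vanishes when $a_{ij}=0$.

Tabulate the binomial coefficients for arguments up to $d$. For each $i$, mark its neighbors and traverse all paths $i,w,j$, accumulating totals in an array indexed by $j$ and then resetting the entries touched. One such sweep finds the nonzero $a_{ij}$ and stores those that belong to edges. A second sweep evaluates the sums above. Each sweep visits at most $2md$ paths, so the time is $O(md)$.

## B. MISSING PROOFS FROM SECTION 4

**Proof of Lemma 4.1.** Since $a(\cdot)$ is monotone, it suffices to prove the first inequality when $G'=G+e'$. Write $a=a(G)$ and $M=\binom{a+1}{k-1}$. As before, fix $e\neq e'$ and count the $k$-triangles of $H=G+e+e'$ that use both edges. We have $a(H)\le a+2$, and every edge of a $k$-triangle meets its base.

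If $e$ and $e'$ are disjoint, the base consists of one endpoint of each, and the other two endpoints are apexes. There are at most $4\binom a{k-2}\le4M\le(k+2)M$ such copies.

If $e=uv$ and $e'=uv'$, each of the three bases inside $\{u,v,v'\}$ gives at most $M$ copies. Any other base is $uw$, where $w\ne u$ is a common neighbor of the apexes $v,v'$. These bases give at most $(a+1)\binom a{k-2}=(k-1)M$ copies. The total is again at most $(k+2)M$.

The second inequality is trivial if $M=0$. Otherwise $x\ge a+1\ge k-1$, and
$$B(x)\ge3\binom x{k-1}+(x-k+2)\binom x{k-2}=(k+2)\binom x{k-1}\ge(k+2)M.\qquad∎$$

**Proof of Theorem 4.2.** Apply Lemma 3.3 with $(g_1,g_2,g_3)=(a,LS,f)$ and $(s_1,s_2,s_3)=(1,B(\tilde a),\tilde L)/\eta$. Consider the event that $\tau+Z_1\ge\eta$ and $\tau+Z_2\ge0$. It fails with probability at most $(e^\eta+1)\delta/6\le\delta$.

On this event we check (1). It always holds for $i=1$. It holds for $i=2$ by Lemma 4.1, since $\tilde a\ge a(G)+1$. For $i=3$ we need $|\tilde L|\ge LS(G)$, which is trivial if $LS(G)=0$. Otherwise some $G+e$ contains a $k$-triangle, so $\tilde a\ge a(G)+1\ge k$. Then $B(\tilde a)>0$ and $\tilde L\ge LS(G)$. This proves privacy.

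For accuracy, write $a=a(G)$. With probability at least $1-2(\delta/3)^2\ge1-\delta/3$, both $|Z_1|$ and $|Z_2|$ are at most $2\tau$. Then $|\tilde a-a|\le3\tau/\eta=o(a)$, so
$$|\tilde L-LS(G)|\le|B(\tilde a)|\cdot3\tau/\eta=o(a^k).$$
By Lemma 3.1(a), this is $o(LS(G))$. The runtime analysis in Appendix A also computes $a$, so it applies unchanged. ∎

**Proof of Theorem 4.3.** By counting sort, assume $d_1\ge\dots\ge d_n$. Put $N=n-2$ and $C(u)=\binom u{k-1}$, a nondecreasing convex sequence. To each pair $i<j$ attach the point $(p,q)=(d_i-x_{ij},\,d_j-x_{ij})$. Modifying the edge $ij$ changes the $k$-star count by $C(p)+C(q)$.

One edge modification moves the point by at most one unit step. Conversely, any integer point $(u,v)\in[p,N]\times[q,N]$ can be reached by $(u-p)+(v-q)$ insertions. Thus $S^*(G)$ is the maximum, over all attached points, of
$$\varphi(p,q)=\max_{u,v\in\{0,\dots,N\}}e^{-\beta((u-p)_++(v-q)_+)}\big(C(u)+C(v)\big),$$
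where $z_+=\max(z,0)$. By monotonicity of $C$, this maximum is attained in the rectangle $[p,N]\times[q,N]$. By convexity along the lines on which $u+v$ is constant, it is attained on the boundary of that rectangle. So one value of $\varphi$ costs $O(n)$ time.

The function $\varphi$ is nondecreasing in both arguments. Coordinatewise, every attached point is at most $(d_1,d_2)$, and the point of the pair $(1,2)$ is at least $(d_1-1,d_2-1)$. It therefore suffices to evaluate $\varphi$ for at most three pairs:

- the pair $(1,2)$;
- a nonadjacent pair with $p=d_1$ and $q$ largest, if one exists;
- a nonadjacent pair with $q=d_2$ and $p$ largest, if one exists.

The last two can be chosen among the pairs $(i,j(i))$, where $j(i)$ is the first non-neighbor of $i$ after $i$. Finding $j(i)$ takes $O(d_i+1)$ time, so the total is $O(n+m)$. ∎
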